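\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\be}{\mathbf e}
\newcommand{\by}{\mathbf y}
\newcommand{\bff}{\mathbf f}
\newcommand{\bB}{\mathbf B}
\newcommand{\T}{\mathbb T}
\begin{document}

\title{High-Probability Consensus at Every Confidence Bound in Well-Mixed Directional Vicsek Flocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that gating the radial and tangential components of a relative heading separately removes the polarization threshold of bounded-confidence Vicsek flocking in two noise-free asymptotic regimes. In a periodic box wider than twice the interaction radius, for every population size, speed, and pair of positive confidence bounds, a flock with absolutely continuous initial law reaches exact consensus with probability tending to one as the alignment gain tends to zero. The headings may be spread over the whole circle, and no connectivity is assumed. At any fixed gain up to $2/5$, consensus has probability tending to one as the population grows, for independent uniform positions and an open dense set of heading laws. This second result also holds for slow flocks on a thin ring in the plane whose diameter is below the interaction radius. The mechanism is that averaging over bearings turns the compactly supported gates into an inverse-square attraction between headings. We prove that every multi-camp equilibrium of the averaged dynamics is unstable. With a narrow scalar gate and uniform initial headings, the probability of consensus stays small at every admissible gain.
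\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} theorems for moving agents usually assume that the interaction network stays sufficiently connected along the trajectory~\cite{jlm}. For the Vicsek model~\cite{vicsek} this is hard to verify, because the network is produced by the motion. The assumption has been removed for large random populations in Vicsek-type models without confidence gates~\cite{clg}. For matrix-weighted networks~\cite{trinh}, its counterpart is a condition on the null space of a time-integrated Laplacian~\cite{pan}.

Bounded confidence~\cite{hk} adds a second obstruction, since agents ignore neighbors who differ too much from them. Its characteristic outcome is a threshold: wide confidence gives consensus, and narrow confidence leaves separate camps~\cite{lanchier}. Restricted-angle Vicsek models~\cite{romensky} apply the same principle to headings.

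Jond~\cite{jond} recently proposed to gate the two components of a relative heading independently in the line-of-sight (LOS) frame. That paper proves consensus on a complete graph when the heading spread is small compared with both confidence bounds, and it exhibits a collinear polarized trajectory. In its simulations, however, directional gates merge two camps that a scalar gate keeps apart. It asks for a non-local Lyapunov functional that reaches beyond small spreads and accounts for multi-camp equilibria. A companion study of the Cucker--Smale version~\cite{jondcs} assumes persistent excitation, and verifies it in advance only when all relative velocities start below the confidence bounds.

In this paper, we show that directional gates have no polarization threshold in two regimes where bearings are well mixed. However large a relative heading is, some bearings make one of its components small enough to be accepted. Averaged over bearings, these narrow windows produce an attraction that never vanishes and decays like the inverse square of the distance between headings. The potential of this attraction is a Lyapunov functional for the averaged dynamics.

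Two difficulties remain. On a circle, universal attraction does not imply consensus: positive gains that decrease with distance can support stable multi-camp states~\cite{crmb}. The synchronization conditions in~\cite{crmb} require a special series expansion of the gain or restrict the population size, and the general criterion of Polyanskiy, Rigollet, and Yao~\cite{pry} fails for our gain (Remark~\ref{rem:pry}). In addition, averaging controls only a finite time interval, and it degenerates near consensus, where relative motion stops.

There are three contributions, each valid without noise and for all positive confidence bounds. First, the averaged dynamics reach consensus from almost every state, for any number of camps of any sizes (Theorem~\ref{thm:avg}). Second, in a periodic box wider than twice the interaction radius, the exact model with any number of agents and any absolutely continuous initial law reaches consensus with probability tending to one as the gain tends to zero (Theorem~\ref{thm:weak}). This includes the uniformly random positions and headings of~\cite{vicsek}. Third, at a fixed gain up to $2/5$, large populations reach consensus with high probability for an open dense set of heading laws, when headings are sampled independently of positions (Theorem~\ref{thm:dense}). Here positions are uniform in the box or, for slow flocks with complete interaction, nearly uniform on a planar circle. The latter setting idealizes the ring benchmark of~\cite{jond}.

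Section~\ref{sec:model} recalls the model and computes its bearing average. Section~\ref{sec:analysis} proves the three theorems. Section~\ref{sec:baselines} treats scalar and hard gates, and Section~\ref{sec:conclusion} discusses the limits of the results.

\section{Directional Vicsek Model and Its Bearing Average}\label{sec:model}
\subsection{State Space and Discrete-Time Dynamics}
Agent $i\in\{1,\dots,n\}$ has position $\bp_i$ and heading $\theta_i\in\T=\mathbb R/2\pi\mathbb Z$. Write $\bu(\theta)=(\cos\theta,\sin\theta)^{\mathsf T}$, $\bu_i=\bu(\theta_i)$, $\bw_{ij}=\bu_j-\bu_i$, and $\br_{ij}=\bp_j-\bp_i$. The superscript $\perp$ denotes rotation by $\pi/2$. Positions lie in the plane or in the periodic box $\mathbb R^2/L\mathbb Z^2$. In the box, the interaction radius satisfies $0<R<L/2$ and $\br_{ij}$ is a shortest representative.

Fix confidence bounds $\epsilon_r,\epsilon_t>0$ and put $\epsilon_{\min}=\min(\epsilon_r,\epsilon_t)$. The gate and the interaction block of~\cite{jond} are
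\begin{equation*}
h_\epsilon(s)=\bigl(1-s^2/\epsilon^2\bigr)_+^2,\qquad
\bB(\be,\bw)=h_{\epsilon_r}(\be\cdot\bw)\,\be\be^{\mathsf T}+h_{\epsilon_t}(\be^\perp\!\cdot\bw)\,\be^\perp(\be^\perp)^{\mathsf T}.
\end{equation*}
Set $\bB_{ij}=\bB(\br_{ij}/\norm{\br_{ij}},\bw_{ij})$, or $\bB_{ij}=h_{\epsilon_{\min}}(\norm{\bw_{ij}})\mathbf I_2$ if $\br_{ij}=\mathbf 0$. For $j\ne i$ let $g_{ij}=\mathbf 1_{\{\norm{\br_{ij}}\le R\}}$, and let $d_i=\sum_{j\neq i}g_{ij}$. With step length $v>0$ and gain $\lambda$, the noise-free update is
\begin{equation}\label{eq:model}
\bff_i^k=\frac{1}{1+d_i^k}\sum_{j\ne i}g_{ij}^k\bB_{ij}^k\bw_{ij}^k,\qquad
\bu_i^{k+1}=\frac{\bu_i^k+\lambda\bff_i^k}{\norm{\bu_i^k+\lambda\bff_i^k}},\qquad
\bp_i^{k+1}=\bp_i^k+v\bu_i^{k+1}.
\end{equation}
Throughout, $0<\lambda\le2/5$; the simulations in~\cite{jond} use $\lambda=2/5$. Since $\norm{\lambda\bff_i}\le4/5$, we have
\begin{equation}\label{eq:angle}
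\theta_i^{k+1}=\theta_i^k+\arctan\frac{\lambda\,(\bu_i^k)^\perp\!\cdot\bff_i^k}{1+\lambda\,\bu_i^k\cdot\bff_i^k}.
\end{equation}
The derivative of $s\,h_\epsilon(s)$ is continuous with values in $[-4/5,1]$. Hence $\bw\mapsto\bB(\be,\bw)\bw$ is $C^1$ and $1$-Lipschitz.

\emph{Consensus} means that all headings converge to one limit. We write $\Delta_k$ for the largest angular distance between two headings at step $k$.

\subsection{Bearing-Averaged Confidence}
\begin{proposition}[Inverse-Square Attraction]\label{prop:gain}
If the direction of $\be$ is uniform modulo $\pi$, then
\begin{equation*}
\mathbb E\,[\bB(\be,\bw)\bw]=\kappa(\norm{\bw})\,\bw,\qquad \kappa(s)=\kappa_1(s/\epsilon_r)+\kappa_1(s/\epsilon_t).
\end{equation*}
The function $\kappa_1$ is positive, nonincreasing, and $C^2$ on $[0,\infty)$, and
\begin{equation}\label{eq:kappa}
\kappa_1(x)=\tfrac12-\tfrac34x^2+\tfrac5{16}x^4\quad(x\le1),\qquad
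\kappa_1(x)=\sum_{\ell=3,5,7,\dots}b_\ell\,x^{-\ell}\quad(x>1),
\end{equation}
where all $b_\ell>0$ and $b_3=16/(105\pi)$.
\end{proposition}
\begin{proof}
The axis of each channel is uniform. Reflecting it across $\bw$ shows that the part of the correction orthogonal to $\bw$ has mean zero. The part along $\bw$ gives
\begin{equation*}
\kappa_1(x)=\frac2\pi\int_0^{\pi/2}\sin^2\!\beta\;h_1(x\sin\beta)\,d\beta .
\end{equation*}
This is positive and nonincreasing. It is $C^2$ by dominated convergence, because $h_1'$ is Lipschitz and $h_1''$ is continuous except at $\pm1$. For $x\le1$, expand the square. For $x>1$, the substitution $t=x\sin\beta$ gives
\begin{equation*}
\kappa_1(x)=\frac{2}{\pi x^3}\int_0^1\frac{t^2(1-t^2)^2}{\sqrt{1-t^2/x^2}}\,dt,
\end{equation*}
and the binomial series completes the proof.
\end{proof}

Thus the mean correction has magnitude asymptotic to $b_3(\epsilon_r^3+\epsilon_t^3)/\norm{\bw}^2$ when both bounds are small compared with $\norm{\bw}$.

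\subsection{Averaged Dynamics and Lyapunov Functional}
Consider $N$ camps with headings $\vartheta_a$ and masses $m_a>0$ summing to one. Put $\bu_a=\bu(\vartheta_a)$ and define
\begin{equation*}
K(\phi)=\kappa\bigl(2|\sin(\phi/2)|\bigr)\sin\phi,\qquad
\Psi(s)=\int_0^st\kappa(t)\,dt,\qquad
V=\frac12\sum_{a,b}m_am_b\Psi(\norm{\bu_b-\bu_a}).
\end{equation*}
The torque $K$ is odd, $2\pi$-periodic, $C^2$, and positive on $(0,\pi)$. The \emph{averaged flow} is
\begin{equation}\label{eq:flow}
\dot\vartheta_a=\sum_bm_bK(\vartheta_b-\vartheta_a)=-\frac1{m_a}\frac{\partial V}{\partial\vartheta_a},
\end{equation}
and the \emph{averaged map} is
\begin{equation}\label{eq:map}
\by_a=\bu_a+\lambda\sum_bm_b\,\kappa(\norm{\bu_b-\bu_a})(\bu_b-\bu_a),\qquad \bu_a^+=\by_a/\norm{\by_a}.
\end{equation}

\section{Analysis}\label{sec:analysis}
We first show that every critical point of $V$ other than consensus is unstable. We then study the exact model at small spread, and combine the two results in the weak-coupling and large-population regimes.

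\subsection{Instability of Multi-Camp Equilibria}
The next argument builds on~\cite{pry}, where a third derivative of the torque is integrated against a bump on each gap between camps and compared with Taylor's cut test~\cite{taylor}. We use trigonometric bumps and evaluate the two gaps next to each camp exactly. The resulting criterion needs no bound on the gap lengths, and it is preserved when two torques of different scales are added.

\begin{proposition}[Tail Criterion]\label{prop:criterion}
Suppose that $K''$ is absolutely continuous and that, for every $\gamma\in(0,\pi]$,
\begin{equation}\label{eq:tail}
\int_\gamma^\pi(K'''+K')_+\,d\phi\;<\;A(\gamma)\triangleq\cot\frac\gamma4\,\Bigl[\cot\frac\gamma2\,K(\gamma)-K'(\gamma)\Bigr].
\end{equation}
Then the Hessian of $V$ has a negative eigenvalue at every non-consensus critical point.
\end{proposition}
\begin{proof}
Suppose the Hessian is positive semidefinite at such a point. List the distinct headings as $z_1<\dots<z_M<z_{M+1}=z_1+2\pi$, where $M\ge2$. Let $\bar m_j$ be the total mass at $z_j$, and put $\gamma_j=z_{j+1}-z_j$, with cyclic indices. Every gap satisfies $\gamma_j\le\pi$. Otherwise all headings would lie in an arc shorter than $\pi$, and an extreme one would feel a nonzero torque.

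Let $F(z)=\sum_j\bar m_jK(z-z_j)$. Testing the Hessian on the rotation of all camps at $z_j$ gives $\sum_{l\ne j}\bar m_lK'(z_j-z_l)\ge0$. Together with stationarity, this yields
\begin{equation}\label{eq:F}
F(z_j)=0,\qquad F'(z_j)\ge\bar m_jK'(0).
\end{equation}
On each gap $[a,b]$, of length $\gamma$, define
\begin{equation*}
\omega(z)=\frac{\cos\bigl(z-\frac{a+b}2\bigr)-\cos\frac\gamma2}{1-\cos\frac\gamma2}\in[0,1].
\end{equation*}
This function vanishes at $a$ and $b$ and solves $\omega'''+\omega'=0$. Also $\omega'(a)=-\omega'(b)=\cot\frac\gamma4$ and $\omega''(a)=\omega''(b)=-\cot\frac\gamma4\cot\frac\gamma2$. For any $H$ with $H''$ absolutely continuous, integration by parts gives
\begin{equation}\label{eq:parts}
\int_a^b\omega\,(H'''+H')\,dz=\cot\frac\gamma4\,\Bigl[H'(a)+H'(b)-\cot\frac\gamma2\,\bigl(H(b)-H(a)\bigr)\Bigr].
\end{equation}
Take $H=F$, sum over the gaps, and use~\eqref{eq:F}:
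\begin{equation}\label{eq:lower}
\int_\T\omega\,(F'''+F')\,dz\ge K'(0)\sum_j\bar m_j\Bigl(\cot\frac{\gamma_{j-1}}4+\cot\frac{\gamma_j}4\Bigr).
\end{equation}
Now take $H=K(\cdot-z_j)$. By~\eqref{eq:parts}, the gap $[z_j,z_{j+1}]$ contributes exactly $K'(0)\cot(\gamma_j/4)-A(\gamma_j)$. By~\eqref{eq:tail} and $0\le\omega\le1$, the interval $[z_{j+1},z_j+\pi]$ contributes less than $A(\gamma_j)$. Hence
\begin{equation*}
\int_{z_j}^{z_j+\pi}\omega\,(H'''+H')\,dz<K'(0)\cot\frac{\gamma_j}4 .
\end{equation*}
Since $K'''+K'$ is even, the same bound holds on $[z_j-\pi,z_j]$ with $\gamma_{j-1}$. Multiplying by $\bar m_j$ and summing contradicts~\eqref{eq:lower}.
\end{proof}

\begin{proposition}\label{prop:verify}
The hypotheses of Proposition~\ref{prop:criterion} hold for all $\epsilon_r,\epsilon_t>0$.
\end{proposition}
\begin{proof}
The left side of~\eqref{eq:tail} is subadditive in $K$ and the right side is linear. We may therefore treat one channel, $K(\phi)=\kappa_1(x)\sin\phi$, with the notation
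\begin{equation*}
s=2\sin\frac\phi2,\qquad c=\cos\frac\phi2,\qquad x=\frac s\epsilon,\qquad \chi(x)=-x\kappa_1'(x)\ge0
\end{equation*}
for $0\le\phi\le\pi$. Then $K'=\kappa_1\cos\phi-c^2\chi$ and $\cot(\phi/4)=2(1+c)/s$, so
\begin{equation}\label{eq:A}
A=\frac{2(1+c)}{\epsilon x}\,(\kappa_1+c^2\chi)>0 .
\end{equation}

\emph{Step 1: Outside the Confidence Bound.}
For $K_\ell=s^{-\ell}\sin\phi$, differentiation gives
\begin{equation*}
K_\ell''+K_\ell=\ell\,s^{-\ell-1}\bigl[3c+(\ell-4)c^3\bigr].
\end{equation*}
For $\ell\ge3$ the bracket is nonnegative and nondecreasing in $c\in[0,1]$, so this expression is nonincreasing in $\phi$. By~\eqref{eq:kappa}, $K'''+K'\le0$ where $x>1$. This proves~\eqref{eq:tail} when $x(\gamma)\ge1$. Moreover, $K''+K$ is continuous, is smooth and monotone where $x>1$, and is a trigonometric polynomial where $x\le1$. Thus $K''$ is absolutely continuous.

\emph{Step 2: Inside the Confidence Bound.}
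Use $s^2\sin\phi=2\sin\phi-\sin2\phi$ and $s^4\sin\phi=5\sin\phi-4\sin2\phi+\sin3\phi$. For $x<1$,
\begin{align*}
\epsilon^2(K'''+K')&=-\tfrac92\cos2\phi+\tfrac{15}{2}\epsilon^{-2}(\cos2\phi-\cos3\phi)\\
&=c^4\bigl(\tfrac{75}4x^2-\tfrac92\bigr)+c^2(1-c^2)\bigl(27-\tfrac{75}2x^2\bigr)+(1-c^2)^2\bigl(\tfrac{15}4x^2-\tfrac92\bigr).
\end{align*}
The last term is nonpositive. Furthermore, $d\phi=\epsilon\,dx/c$, the function $c$ decreases in $\phi$, and $c(1-c^2)\le\min(c,2/5)$. Evaluating $c$ and $x<1$ at $\phi=\gamma$ from now on, we obtain
\begin{equation}\label{eq:I}
\epsilon\int_\gamma^\pi(K'''+K')_+\,d\phi\le c^3I_1(x)+\min(c,\tfrac25)\,I_2(x),
\end{equation}
where $I_1(x)=\int_x^1(\frac{75}4t^2-\frac92)_+\,dt$ and $I_2(x)=\int_x^1(27-\frac{75}2t^2)_+\,dt$.

\emph{Step 3: Two Polynomial Inequalities.}
We claim that, on $[0,1]$,
\begin{equation}\label{eq:poly}
xI_1\le\tfrac32\kappa_1+4\chi=\tfrac34+\tfrac{39}8x^2-\tfrac{145}{32}x^4,\qquad xI_2\le6\kappa_1 .
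\end{equation}
If $x^2\le0.24$, then $I_1=\frac74+3\sqrt{0.24}<3.22$, while $\frac32\kappa_1+4\chi\ge0.75+3.78x^2\ge3.3x$. If $x^2\ge0.24$, then
\begin{equation*}
\tfrac32\kappa_1+4\chi-xI_1=\tfrac34-\tfrac74x+\tfrac38x^2+\tfrac{55}{32}x^4 .
\end{equation*}
This convex polynomial lies above its tangent $0.05775+0.185(x-0.6)$, which is positive for $x\ge0.48$.

For the second inequality, $I_2=0$ when $x^2\ge0.72$. Otherwise $x<0.85$ and $I_2=18\sqrt{0.72}-27x+12.5x^3$, so
\begin{equation*}
6\kappa_1-xI_2\ge Q(x)\triangleq3-15.3x+22.5x^2-10.625x^4 .
\end{equation*}
On $[0,\frac12]$ we have $Q\ge3-15.3x+19.8x^2>0$, since the discriminant is negative. On $[\frac12,0.85]$ the derivative $Q'$ is concave and starts positive, so the minimum of $Q$ is at an endpoint. As $Q(0.85)>0.7$, claim~\eqref{eq:poly} follows.

\emph{Step 4: Comparison.}
By~\eqref{eq:I} and~\eqref{eq:poly},
\begin{equation*}
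\epsilon x\int_\gamma^\pi(K'''+K')_+\,d\phi\le\bigl[\tfrac32c^3+6\min(c,\tfrac25)\bigr]\kappa_1+4c^3\chi .
\end{equation*}
The bracket is convex on $[0,\frac25]$ and on $[\frac25,1]$, and it is less than $2(1+c)$ at $c=0,\frac25,1$. It is therefore less than $2(1+c)$ throughout. Since $4c^3\le2(1+c)c^2$, comparison with~\eqref{eq:A} proves~\eqref{eq:tail}.
\end{proof}

\begin{remark}\label{rem:pry}
The criterion in~\cite[Thm.~2.1]{pry} is $\tau_0\int_{-\pi}^\pi(K''')_+\le4(1+\tau_0/2\pi)K'(0)$, where $K'<0$ outside $[-\tau_0,\tau_0]$. As $\epsilon_r=\epsilon_t=\epsilon\to0$, the smallest admissible $\tau_0/\epsilon$ tends to $0.524\ldots$, and $\epsilon\int(K''')_+\to4I_1(0)$. The left side then tends to about $6.75$ and the right side to $4$.
\end{remark}

\begin{theorem}[Almost-Global Consensus of the Averaged Dynamics]\label{thm:avg}
For all $\epsilon_r,\epsilon_t>0$, all $N$, and all positive masses, $V$ is nonincreasing along the flow~\eqref{eq:flow} and, for $0<\lambda\le2/5$, along the map~\eqref{eq:map}. In both systems every non-consensus equilibrium is linearly unstable, and almost every initial state converges to consensus.
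\end{theorem}
\begin{proof}
Regard $V$ as a function of $(\bu_a)\in\mathbb R^{2N}$, with the squared norm $\sum_am_a\norm{\bu_a}^2$. The gradient of $\Psi(\norm{\bw})$ is $\kappa(\norm{\bw})\bw$, an average of $C^1$, $1$-Lipschitz maps. Since $\frac12\sum_{a,b}m_am_b\norm{\mathbf z_a-\mathbf z_b}^2\le\sum_am_a\norm{\mathbf z_a}^2$, the Hessian $\mathcal H$ of $V$ on $\mathbb R^{2N}$ has norm at most one. The map~\eqref{eq:map} is projected gradient descent on $(\mathbb S^1)^N$ with step $\lambda<1$, so it does not increase $V$.

A channel with bound $\epsilon$ contributes
$\frac{\epsilon^2}{3\pi}\int_0^{\pi/2}[1-(1-x^2\sin^2\beta)_+^3]\,d\beta$ to $\Psi(\epsilon x)$. This is a polynomial for $x\le1$, and a polynomial in $x^{\pm1}$, $\sqrt{1-x^{-2}}$, and $\arcsin(1/x)$ for $x\ge1$. Thus $V$ is subanalytic and satisfies the Kurdyka--\L ojasiewicz inequality. Under this inequality, gradient trajectories in a compact set converge to critical points~\cite{kurdyka}. So do bounded projected gradient sequences whose step is less than the inverse Lipschitz constant of the gradient~\cite{abs}.

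At a critical point, the linearizations of the flow and the map in angle coordinates are
\begin{equation*}
-\operatorname{diag}(m_a)^{-1}\nabla_\vartheta^2V\qquad\text{and}\qquad\mathbf I_N-\lambda\operatorname{diag}(m_a\norm{\by_a})^{-1}\nabla_\vartheta^2V .
\end{equation*}
By Propositions~\ref{prop:criterion} and~\ref{prop:verify}, both have an expanding direction unless the point is a consensus.

The map is a local diffeomorphism. Indeed, suppose its differential annihilates $\xi\in\mathbb R^N$, and put $\mathbf z_a=\xi_a\bu_a^\perp$. Then $(\bu_a^+\cdot\bu_a)\,\xi_a=\lambda\,(\bu_a^+)^\perp\!\cdot(\mathcal H\mathbf z)_a$. Since $\norm{\by_a-\bu_a}\le4/5$, we have $\bu_a^+\cdot\bu_a\ge3/5$. Hence $\frac35\norm{\mathbf z}\le\frac25\norm{\mathbf z}$ and $\xi=0$.

For a $C^1$ local diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set~\cite{lee}. Apply this to~\eqref{eq:map} and to the time-one map of~\eqref{eq:flow}.
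\end{proof}

\subsection{Small-Spread Consensus Without Connectivity}
We return to the exact model~\eqref{eq:model}. Let $\delta_0=\min(1,\epsilon_{\min})/4$.

\begin{proposition}\label{prop:small}
Suppose all headings at step $k$ lie in an arc of length at most $\delta_0$, and lift that arc to $\mathbb R$. Then $\theta^{k+1}_i=\sum_ja_{ij}^k\theta_j^k$ for a stochastic matrix with $a_{ii}^k\ge1/2$. For $j\ne i$, we have $a_{ij}^k\ge\lambda/(2n)$ if $g_{ij}^k=1$, and $a_{ij}^k=0$ otherwise. In particular, the headings remain in the arc.
\end{proposition}
\begin{proof}
Let $\phi=\theta_j-\theta_i$. As in~\cite{jond}, $\norm{\bB_{ij}-\mathbf I_2}\le2\phi^2/\epsilon_{\min}^2\le1/8$. Hence $\bu_i^\perp\!\cdot\bB_{ij}\bw_{ij}$ equals $\phi$ times a factor in $[0.86,1.125]$, and $|\bu_i\cdot\bB_{ij}\bw_{ij}|\le1/16$. The denominator in~\eqref{eq:angle} is then within $1/40$ of one. The argument $t$ of the arctangent satisfies $|t|\le0.12$, so $\arctan t$ equals $t$ times a factor in $[0.99,1]$. Therefore $\theta_i^{k+1}-\theta_i^k=\sum_{j\ne i}a_{ij}^k(\theta_j^k-\theta_i^k)$, where $a_{ij}^k$ is $\lambda g_{ij}^k/(1+d_i^k)$ times a factor in $[1/2,5/4]$. These weights sum to at most $5\lambda/4\le1/2$.
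\end{proof}

In a periodic box, agents with different velocities meet again unless their relative motion follows a rational direction; compare~\cite{ds}. Constant speed ties that direction to the headings themselves. Let $\mathcal D\subset\T$ be the set of angles $\vartheta$ for which some line with direction $\bu(\vartheta)^\perp$ stays at distance at least $R/2$ from the origin of the box. This set is finite. Lines of irrational slope are dense, and a line with primitive integer direction $(a,b)$ passes within $L/(2\sqrt{a^2+b^2})$ of every point.

\begin{proposition}[Position-Free Certificate]\label{prop:corridor}
In the periodic box, suppose that at some step all headings lie in a closed arc that is disjoint from $\mathcal D$ and has length at most $\min(\delta_0,R/(4v))$. Then the flock reaches consensus, whatever the positions.
\end{proposition}
\begin{proof}
The matrices of Proposition~\ref{prop:small} have positive diagonals, symmetric zero patterns, and positive entries bounded below. For such matrices each coordinate converges, and two agents that interact infinitely often have the same limit~\cite{ht}.

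Suppose that $\theta_i^\infty\ne\theta_j^\infty$. Then $\bw_{ij}^k\to\bw\ne\mathbf 0$, where $v\norm{\bw}\le R/4$ and $\bw$ is parallel to $\bu((\theta_i^\infty+\theta_j^\infty)/2)^\perp$. Let $\br$ be a limit point of $\br_{ij}^k$ in the box. Every point $\br+\ell v\bw$ with $\ell\in\mathbb Z$ is also a limit point. These points are spaced at most $R/4$ apart on a line that passes within $R/2$ of the origin. One of them has norm less than $R$, so $i$ and $j$ interact infinitely often. This is a contradiction.
\end{proof}

\subsection{Global Consensus Under Weak Coupling}
\begin{theorem}\label{thm:weak}
Consider~\eqref{eq:model} in the periodic box, with any $n\ge2$, $v>0$, $0<R<L/2$, and $\epsilon_r,\epsilon_t>0$. Let the initial positions and headings have any fixed absolutely continuous joint law. Then
\begin{equation*}
\lim_{\lambda\to0}\mathbb P(\text{consensus})=1 .
\end{equation*}
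Moreover, the final heading converges in probability to the consensus value $\vartheta_\star$ of~\eqref{eq:flow} with $n$ equal masses and $\vartheta(0)=\theta^0$. This value does not depend on the positions, and $n\vartheta_\star=\sum_i\theta_i^0$ modulo $2\pi$.
\end{theorem}
\begin{proof}
By absolute continuity, it suffices to treat the uniform law. The first three steps adapt the proof of Anosov's averaging theorem~\cite{lm} to a discontinuous interaction. Averaging over the motion of agents also underlies the fast-switching approximation of~\cite{frasca}.

\emph{Step 1: Density Bound.}
Write $Z^k=(\bp^k,\theta^k)$ and let $S(\bp,\theta)=\bigl((\bp_i+v\bu(\theta_i))_i,\theta\bigr)$ be free streaming. By~\eqref{eq:angle},
\begin{equation*}
\theta^{k+1}=\theta^k+\lambda\tau(Z^k)+O(\lambda^2),\qquad\tau_i=\bu_i^\perp\!\cdot\bff_i,\qquad Z^{k+1}=S(\bp^k,\theta^{k+1}).
\end{equation*}
For fixed $\bp$, the heading increment is $C^1$ in $\theta$ with derivative $O(\lambda)$, uniformly in $\bp$. For small $\lambda$ the heading update is thus a diffeomorphism of $\T^n$ with Jacobian at least $e^{-C\lambda}$. Since $S$ preserves volume, $Z^k$ has density at most $e^{C\lambda k}$ with respect to the uniform law.

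\emph{Step 2: Position Average.}
For uniform positions, the vectors $\br_{ij}$, $j\ne i$, are independent and uniform in the box. Given the set of neighbors of $i$, each of their bearings is uniform. By Proposition~\ref{prop:gain}, the average of $\tau_i$ over positions is
\begin{equation*}
\bar\tau_i(\theta)=\frac\nu n\sum_jK(\theta_j-\theta_i),\qquad\nu=n\,\mathbb E\,\frac{g_{12}}{1+d_1}>0 .
\end{equation*}

\emph{Step 3: Averaging.}
For each nonzero $(\mathbf l_i)\in(\mathbb Z^2)^n$, the function $(v/L)\sum_i\mathbf l_i\cdot\bu(\theta_i)$ is analytic and nonconstant, so it takes integer values only on a null set. Hence $S$ acts ergodically on positions for almost every $\theta$. Every $S$-invariant function therefore depends only on $\theta$, and $\tau-\bar\tau$ is orthogonal to all such functions. The orthogonal complement of the invariant functions in $L^2$ is the closure of $\{\psi\circ S-\psi\}$. So for every $\eta>0$ there is a smooth $\psi$ with
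\begin{equation*}
\tau-\bar\tau=\psi\circ S-\psi+\varrho,\qquad\norm{\varrho}_{L^1}\le\eta .
\end{equation*}
We have $\psi(SZ^k)=\psi(Z^{k+1})+O(\lambda)$. Telescoping and Step~1 give, for each $T>0$,
\begin{equation*}
\mathbb E\max_{k\le T/\lambda}\Bigl\lVert\lambda\sum_{l<k}(\tau-\bar\tau)(Z^l)\Bigr\rVert\le C_{\psi,T}\,\lambda+Te^{CT}\eta .
\end{equation*}
Let $\lambda\to0$ and then $\eta\to0$. As $\bar\tau$ is Lipschitz, Gr\"onwall's inequality yields
\begin{equation}\label{eq:track}
\max_{k\le T/\lambda}\norm{\theta^k-\vartheta(\nu\lambda k)}\to0\quad\text{in probability}.
\end{equation}

\emph{Step 4: Exact Consensus.}
By Theorem~\ref{thm:avg}, almost surely every $\vartheta_i(t)$ tends to a common value $\vartheta_\star$. Since $K$ is odd, $\sum_i\vartheta_i$ is conserved, so $n\vartheta_\star=\sum_i\theta_i^0$ modulo $2\pi$. In particular, $\vartheta_\star\notin\mathcal D$ almost surely.

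Fix $\eta>0$. Take any $\delta>0$ small enough that $4\delta\le\min(\delta_0,R/(4v))$ and $\mathbb P(\operatorname{dist}(\vartheta_\star,\mathcal D)\le2\delta)<\eta$. Choose $T$ so that, with probability at least $1-\eta$, all $\vartheta_i(\nu T)$ are within $\delta$ of $\vartheta_\star$. By~\eqref{eq:track}, for small $\lambda$ the following holds with probability at least $1-3\eta$: the arc $[\vartheta_\star-2\delta,\vartheta_\star+2\delta]$ avoids $\mathcal D$ and contains all headings at step $\lfloor T/\lambda\rfloor$. Proposition~\ref{prop:corridor} then gives consensus within that arc.
\end{proof}

\subsection{Large Populations at Fixed Gain}
For a probability law $\mu$ on $\T$, let $G_\mu(\theta)$ be the angle of
\begin{equation*}
\by=\bu(\theta)+\lambda\int\kappa(\norm{\bu(\theta')-\bu(\theta)})\,\bigl(\bu(\theta')-\bu(\theta)\bigr)\,d\mu(\theta').
\end{equation*}
Put $\mu_0=\mu$ and let $\mu_{k+1}$ be the image of $\mu_k$ under $G_{\mu_k}$. For finitely supported laws this is~\eqref{eq:map}. Let $\mathcal S_\lambda$ be the set of laws for which the diameter of the support of $\mu_k$ tends to zero. We use the distance $W_\infty$, the least essential supremum of the angular displacement over all couplings of two laws.

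\begin{proposition}\label{prop:laws}
The set $\mathcal S_\lambda$ is open and dense for $W_\infty$. It contains every law supported in an arc shorter than $\pi$. For any positive masses $m_1,\dots,m_N$ summing to one, it contains $\sum_am_a\delta_{\vartheta_a}$ for almost every $\vartheta\in\T^N$.
\end{proposition}
\begin{proof}
Suppose $\mu$ is supported in $[a,b]$, with $D=b-a<\pi$, and let $\theta\in[a,b]$. Since $\kappa(2)\le\kappa\le1$ on $[0,2]$, the vector $\by$ is the mean of $\bu$ under a probability law on $[a,b]$ that dominates $\lambda\kappa(2)\mu$. Hence $G_\mu(\theta)\in[a,b]$, $\norm{\by}\le1$, and
\begin{equation*}
G_\mu(\theta)-a\ge\bu(a)^\perp\!\cdot\by\ge\lambda\kappa(2)\int\sin(\theta'-a)\,d\mu(\theta').
\end{equation*}
The symmetric bound holds at $b$, and $\sin(\theta'-a)+\sin(b-\theta')\ge\sin D$. The new support thus lies in an arc of length at most $D-\lambda\kappa(2)\sin D$. Iterating shows that $\mu\in\mathcal S_\lambda$.

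Because $G_\mu(\theta)$ is Lipschitz in $(\mu,\theta)$, each map $\mu\mapsto\mu_k$ is continuous. The set $\mathcal S_\lambda$ is the union of the preimages under these maps of the open set of laws just considered, so it is open. The last assertion follows from Theorem~\ref{thm:avg}. It implies density, since finitely supported laws are dense.
\end{proof}

\begin{theorem}\label{thm:dense}
Fix $\epsilon_r,\epsilon_t>0$, $0<\lambda\le2/5$, and $\mu\in\mathcal S_\lambda$. Let the initial headings be independent with law $\mu$. Consider either of the following settings.
\begin{enumerate}
\item \emph{Periodic box.} The initial positions are independent, uniform, and independent of the headings. The parameters $v>0$ and $0<R<L/2$ are arbitrary.
\item \emph{Planar ring.} The points $\bar\bp_i$ are independent, uniform on a circle of radius $\rho<R/2$, and independent of the headings. Further, $\norm{\bp_i^0-\bar\bp_i}\le\sigma$ and $v\le\sigma$, where $\sigma>0$ is sufficiently small depending only on $\mu,\lambda,\epsilon_r,\epsilon_t,\rho,R$.
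\end{enumerate}
Then there are $C<\infty$ and $q<1$, independent of $n$, such that
\begin{equation*}
\lim_{n\to\infty}\mathbb P\bigl(\Delta_k\le Cq^k\text{ for all }k\ge0\bigr)=1 .
\end{equation*}
On this event the flock reaches consensus and all relative positions converge.
\end{theorem}
\begin{proof}
We couple the flock to independent agents, as in propagation of chaos~\cite{sznitman}. All events below have probability tending to one. In the box, set $\sigma=0$.

\emph{Step 1: Independent Reference Agents.}
Let $\bar\theta_i^0=\theta_i^0$ and $\bar\theta_i^{k+1}=G_{\mu_k}(\bar\theta_i^k)$. In the box, let $\bar\bp_i^0=\bp_i^0$ and $\bar\bp_i^{k+1}=\bar\bp_i^k+v\bu(\bar\theta_i^{k+1})$. On the ring, let $\bar\bp_i^k=\bar\bp_i$. At each step the reference agents are independent, and each has a uniform position that is independent of its heading.

Condition on reference agent $i$. Each other reference agent is its neighbor with probability $p_0$, where $p_0=\pi R^2/L^2$ in the box and $p_0=1$ on the ring. The LOS to a neighbor is uniform modulo $\pi$. On the ring this is the inscribed angle theorem: the chord between polar angles $a$ and $b$ has direction $(a+b+\pi)/2$. Apply Hoeffding's inequality, a union bound over $i$, and Proposition~\ref{prop:gain}. At each fixed step, uniformly in $i$, the reference degree is $(p_0+o(1))n$, and the update~\eqref{eq:angle} applied to the reference configuration returns $\bar\theta_i^{k+1}+o(1)$.

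\emph{Step 2: Finite-Time Tracking.}
Let $E_k=\max_i(|\theta_i^k-\bar\theta_i^k|+\norm{\bp_i^k-\bar\bp_i^k})$. For a small fixed $\eta>0$, call a pair exceptional if its reference distance is within $\eta$ of $0$ or of $R$. By Hoeffding's inequality, every agent belongs to $O(\eta n)$ exceptional pairs. If $E_k\le\eta^2$, every other pair has the same mask in both configurations, and for neighbors the two LOS directions differ by $O(\eta)$. The correction $\bB(\be,\bw)\bw$ is bounded and Lipschitz in $(\be,\bw)$ for $\norm{\bw}\le2$, and the degrees are at least $p_0n/2$. Consequently,
\begin{equation*}
E_k\le\eta^2\quad\Longrightarrow\quad E_{k+1}\le C_1\eta+\sigma+o(1),
\end{equation*}
with $C_1$ independent of $n$, $\eta$, and $\sigma$. Given $k_0$ and a small $\eta_{k_0}>0$, choose $\eta_{k_0-1},\dots,\eta_0$ backward so that $\eta_k\le\eta_{k+1}$ and $C_1\eta_k\le\eta_{k+1}^2/3$. If $\sigma\le\eta_0^2/3$, induction gives $E_{k_0}\le\eta_{k_0}^2$. Since $\mu\in\mathcal S_\lambda$, we can thus make $E_{k_0}$ and $\Delta_{k_0}$ as small as we wish, with $k_0$ and $\sigma$ independent of $n$.

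\emph{Step 3: Contraction and Spatial Bootstrap.}
Divide the box into $M$ equal square cells, or regard the circle as one cell. For some $\zeta>0$, we can arrange that points in equal or adjacent cells are at distance at most $R-3\zeta$. Assign each agent to the cell of its reference position at step $k_0$. Every cell receives at least $n/(2M)$ agents.

Suppose that $\Delta_{k_0}\le\delta_0$ and $E_{k_0}\le\zeta$. As long as no relative position has moved by more than $\zeta$ since step $k_0$, agents assigned to equal or adjacent cells are neighbors. Any two cells are joined by a walk of $M$ steps, with pauses allowed. By Proposition~\ref{prop:small}, every entry of a product of $M$ consecutive update matrices is then at least
\begin{equation*}
\Bigl(\frac n{2M}\Bigr)^{M-1}\Bigl(\frac\lambda{2n}\Bigr)^M\triangleq\frac{c_0}n .
\end{equation*}
Hence $\Delta_k$ contracts by the factor $1-c_0$ every $M$ steps, and each relative position moves by at most $vM\Delta_{k_0}/c_0$ in total. The constants $M,\zeta,c_0$ do not depend on $k_0$, $\sigma$, or $n$, and we may assume $v\le1$ on the ring. Step~2 therefore lets us make this total less than $\zeta$. By induction, as in the bootstrap of~\cite{jond}, the contraction continues for all $k\ge k_0$. The increments of the headings and of the relative positions are $O(\Delta_k)$, so they are summable.
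\end{proof}

\section{Baseline Comparisons}\label{sec:baselines}
\subsection{Tied Scalar Confidence}
The tied baseline of~\cite{jond} uses $\bB_{ij}=h_\epsilon(\norm{\bw_{ij}})\mathbf I_2$ in~\eqref{eq:model}. The familiar gap argument for bounded confidence shows that neither weak coupling nor a large population prevents it from polarizing.

\begin{proposition}\label{prop:tied}
Let $\epsilon\le\sqrt2$ and $\alpha=2\arcsin(\epsilon/2)$. Under the tied rule, a flock with two cyclic heading gaps of length at least $\alpha$ never reaches consensus. For independent uniform headings, any positions, and any $0<\lambda\le2/5$, the probability of consensus is at most $n!\,(\alpha/2\pi)^{n-1}$.
\end{proposition}
\begin{proof}
The headings accepted by agent $i$ are less than $\alpha$ away from $\theta_i$. Together with $\theta_i$ they span an arc shorter than $\pi$, which meets no open gap of length at least $\alpha$. The proposal is a convex combination of the corresponding unit vectors, so the new heading lies in this arc. No agent therefore enters or crosses either gap. Consensus thus requires an ordering of the agents in which $n-1$ successive counterclockwise increments are less than $\alpha$. Each ordering has probability $(\alpha/2\pi)^{n-1}$.
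\end{proof}

For ten agents with uniform initial states in the box and confidence bounds $0.3$, this estimate is below $10^{-5}$. Under directional gates with the same bounds, the probability of consensus tends to one as $\lambda\to0$. Likewise, two camps at angular distance $\phi\in[\alpha,\pi)$ never merge under the tied rule, while their heading law belongs to $\mathcal S_\lambda$.

Narrow directional gates do slow the flock down. In the averaged flow two camps obey $\dot\phi=-K(\phi)$. By~\eqref{eq:kappa}, the time to pass between two fixed separations in $(0,\pi)$ has order $(\epsilon_r^3+\epsilon_t^3)^{-1}$ as the bounds tend to zero.

\subsection{A Stable Polarized State for Hard Directional Gates}
Theorem~\ref{thm:avg} depends on the shape of the gate. Replace $h_\epsilon$ by the indicator of $[-\epsilon,\epsilon]$ in both channels. Then $\kappa_1(x)=1/2$ for $x\le1$, and $\kappa_1(x)=(\beta-\sin\beta\cos\beta)/\pi$ with $\beta=\arcsin(1/x)$ for $x>1$. The attraction is still positive and has an inverse-square tail.

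Six equal camps on a regular hexagon form an equilibrium. Put $J_l=K'(l\pi/3)$. Apart from the rotation mode, the Hessian eigenvalues are positive multiples of
\begin{equation*}
J_1+3J_2+2J_3,\qquad J_1+J_2,\qquad 2J_1+J_3 .
\end{equation*}
As $\epsilon\downarrow1$,
\begin{equation*}
J_1=\tfrac12,\qquad J_2\to-\frac{\arcsin(1/\sqrt3)-\sqrt2/6}{\pi}>-0.121,\qquad J_3\to-\frac13+\frac{\sqrt3}{2\pi}>-0.058 .
\end{equation*}
All three combinations are positive. For $\epsilon$ slightly above one, the hexagon is therefore a stable polarized state of the averaged flow.

\section{Discussion and Conclusion}\label{sec:conclusion}
The bearing average of the directional gates of~\cite{jond} is a long-range attraction whose multi-camp equilibria are all unstable. As a result, a random noise-free flock in a periodic box reaches consensus with probability tending to one under weak coupling, for every population size and all positive confidence bounds. At a fixed gain up to $2/5$, large well-mixed populations do the same for an open dense set of heading laws, in the box and on slow, thin, completely interacting planar rings.

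These statements are asymptotic. Theorem~\ref{thm:weak} gives no rate in $\lambda$ and is not uniform in $n$. Theorem~\ref{thm:dense} does not cover the uniform heading law, which is a fixed point of the averaged map. Its ring tolerance is not explicit, so it does not certify the particular simulations of~\cite{jond}. The functional $V$ decreases along the averaged dynamics and need not decrease at each step of the exact model.

Two cases remain open. One is uniformly random headings at fixed gain as $n\to\infty$, where sampling fluctuations must break the symmetry. The other is a planar flock of general shape, in which different agents see different distributions of bearings.

\begin{thebibliography}{99}
\bibitem{jlm} A. Jadbabaie, J. Lin, and A. S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.
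\bibitem{vicsek} T. Vicsek, A. Czir\'ok, E. Ben-Jacob, I. Cohen, and O. Shochet, ``Novel type of phase transition in a system of self-driven particles,'' \emph{Phys. Rev. Lett.}, vol.~75, 1995.
\bibitem{clg} G. Chen, Z. Liu, and L. Guo, ``The smallest possible interaction radius for flock synchronization,'' \emph{SIAM J. Control Optim.}, vol.~50, 2012.
\bibitem{trinh} M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn, ``Matrix-weighted consensus and its applications,'' \emph{Automatica}, vol.~89, 2018.
\bibitem{pan} L. Pan, H. Shao, M. Mesbahi, Y. Xi, and D. Li, ``Consensus on matrix-weighted time-varying networks,'' arXiv:2001.11179, 2020.
\bibitem{hk} R. Hegselmann and U. Krause, ``Opinion dynamics and bounded confidence: models, analysis and simulation,'' \emph{J. Artif. Soc. Soc. Simul.}, vol.~5, 2002.
\bibitem{lanchier} N. Lanchier, ``The critical value of the Deffuant model equals one half,'' \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, vol.~9, 2012.
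\bibitem{romensky} M. Romensky, V. Lobaskin, and T. Ihle, ``Tricritical points in a Vicsek model of self-propelled particles with bounded confidence,'' \emph{Phys. Rev. E}, vol.~90, 2014.
\bibitem{jond} H. B. Jond, ``Directional bounded-confidence matrix alignment in Vicsek flocking,'' arXiv:2611.02189, 2026.
\bibitem{jondcs} H. B. Jond, ``Directional bounded-confidence Cucker--Smale flocking,'' arXiv:2611.02173, 2026.
\bibitem{crmb} C. Criscitiello, Q. Rebjock, A. D. McRae, and N. Boumal, ``Synchronization on circles and spheres with nonlinear interactions,'' arXiv:2405.18273, 2024.
\bibitem{pry} Y. Polyanskiy, P. Rigollet, and A. Yao, ``Synchronization of mean-field models on the circle,'' arXiv:2507.22857, 2025.
\bibitem{taylor} R. Taylor, ``There is no non-zero stable fixed point for dense networks in the homogeneous Kuramoto model,'' \emph{J. Phys. A}, vol.~45, 2012.
\bibitem{kurdyka} K. Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol.~48, 1998.
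\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods,'' \emph{Math. Program.}, vol.~137, 2013.
\bibitem{lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Math. Program.}, vol.~176, 2019.
\bibitem{ds} H. Dietert and R. Shvydkoy, ``On Cucker--Smale dynamical systems with degenerate communication,'' \emph{Anal. Appl.}, vol.~19, 2021.
\bibitem{ht} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{lm} P. Lochak and C. Meunier, \emph{Multiphase Averaging for Classical Systems}. Springer, 1988.
\bibitem{frasca} M. Frasca, A. Buscarino, A. Rizzo, L. Fortuna, and S. Boccaletti, ``Synchronization of moving chaotic agents,'' \emph{Phys. Rev. Lett.}, vol.~100, 2008.
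\bibitem{sznitman} A.-S. Sznitman, ``Topics in propagation of chaos,'' in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math., vol.~1464. Springer, 1991.
\end{thebibliography}

\end{document}
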